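# Identifying Sums of Ridge Functions with One Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** Buhmann and Pinkus showed how to recover the directions $\mathbf a^i$ and the functions $g_i$ from a sum $f(\mathbf x)=\sum_{i=1}^m g_i(\mathbf a^i\cdot\mathbf x)$. We give a shorter, self-contained proof. A certain $m\times m$ determinant of derivatives of $f$ is a constant multiple of $\prod_i(\mathbf a^i\cdot\mathbf v)$, so its gradients at suitable zeros are the directions. Determinants of the same kind give $m$ when only an upper bound is known. The proof applies to all locally integrable $g_i$ other than polynomials of degree at most $2m-2$.

## 1. INTRODUCTION

By a *ridge function* on $\mathbb R^n$ one means a function $g(\mathbf a\cdot\mathbf x)$, with *profile* $g\colon\mathbb R\to\mathbb R$ and *direction* $\mathbf a\in\mathbb R^n\setminus\{\mathbf 0\}$. Finite sums

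$$f(\mathbf x)=\sum_{i=1}^m g_i(\mathbf a^i\cdot\mathbf x)\tag{1.1}$$

serve as models in tomography, projection pursuit and neural networks; see Pinkus [13]. Terms with parallel directions can be merged, so we take the $\mathbf a^i$ to be pairwise linearly independent. We assume throughout that $g_i\in L^1_{\rm loc}(\mathbb R)$. Identities between such functions are meant almost everywhere, and they hold everywhere when the functions are continuous.

Let $\mathcal R(\mathbf a^1,\dots,\mathbf a^m)$ be the set of sums (1.1) with prescribed directions, and let $\mathcal R_m$ be the union of these sets over all directions. The problem is to find the terms of (1.1) when only $f$ is given.

The main result of Buhmann and Pinkus [2] is presented as a procedure in their Sections 3 and 4; see also [13, Chapter 4]. It says the following. *If every $g_i$ is $C^{2m-1}$ near $0$ and $g_i^{(2m-1)}(0)\ne0$, then the directions can be computed, up to order and scale, from the derivatives of $f$ of order $2m-1$ at the origin. The profiles can then be computed up to polynomials of degree at most $m-2$, and a representation (1.1) can be constructed. It is enough that the hypothesis hold after a shift, or after convolution with a test function.*

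Their proof applies a theorem of Prony type from [1] to $n$ separate moment problems. A further genericity condition is needed to match the $n$ unordered sets of roots, and each direction is then assembled from its $n$ projections. We replace all of this by the single identity (4.2), whose proof uses only the chain rule, the product rule for determinants and Vandermonde's formula. No result of [1] or [2] is assumed.

The identity has close relatives in the study of sums of powers of linear forms. In two variables it is essentially Sylvester's formula for the canonizant [15]. Kayal [8] recovers linearly independent forms by factoring a Hessian determinant, and García-Marco, Koiran and Pecatte [7] treat up to $O(n^2)$ forms with a generalized Hessian. The underlying matrix factorization is well known; for higher Hessians see Dias and Gondim [5, Section 2]. Reading off linear factors by differentiating their product is an old device of elimination theory, associated with Kronecker; compare Rouillier [14].

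Our contribution is the choice of determinant. Its rows and columns involve differentiation along only two vectors, which gives a square Vandermonde matrix for every $m$ and $n$. One additional derivative, along a variable vector, retains all $n$ coordinates of the directions.

The profiles are treated in Sections 2 and 3, by a condensed form of the method of Diaconis and Shahshahani [4] and of [2]. The main theorem is in Section 4. As in [2], the data are exact. For recovery from finitely many samples, under other hypotheses, see [6, 11].

## 2. SMOOTHING AND UNIQUENESS

We first determine how much of each profile is fixed by $f$ and the directions. Write $D_{\mathbf c}=\mathbf c\cdot\nabla$. The chain rule gives

$$D_{\mathbf c}\,g(\mathbf a\cdot\mathbf x)=(\mathbf a\cdot\mathbf c)\,g'(\mathbf a\cdot\mathbf x).\tag{2.1}$$

To use this for nonsmooth profiles, we convolve with $\phi\in\mathcal D=C_c^\infty(\mathbb R^n)$. This leaves the directions unchanged:

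$$f^\phi(\mathbf x):=(f*\phi)(\mathbf x)=\sum_{i=1}^m g_i^\phi(\mathbf a^i\cdot\mathbf x),\qquad g_i^\phi(t):=\int_{\mathbb R^n} g_i(t-\mathbf a^i\cdot\mathbf y)\,\phi(\mathbf y)\,d\mathbf y.\tag{2.2}$$

Each term is the convolution of a locally integrable function with $\phi$, so $g_i^\phi\in C^\infty(\mathbb R)$.

Let $\phi_\varepsilon\in\mathcal D$ be nonnegative, with integral $1$ and support in $|\mathbf y|\le\varepsilon$. By continuity of translation, $g_i^{\phi_\varepsilon}\to g_i$ in $L^1_{\rm loc}$ as $\varepsilon\to0$. The convergence is locally uniform if $g_i$ is continuous.

Let $\Pi_d$ denote the univariate polynomials of degree at most $d$, with $\Pi_{-1}=\{0\}$. Define $Lg\in\Pi_{m-2}$ by requiring $\int_0^1(g-Lg)\,p=0$ for all $p\in\Pi_{m-2}$. The linear map $L$ is continuous on $L^1[0,1]$ and is the identity on $\Pi_{m-2}$.

**PROPOSITION 1.** *Each function $h_r=g_r-Lg_r$ is obtained from $f$ and the directions by formula (2.4) below.*

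*Proof.* By pairwise independence, for each $j\ne r$ there is a $\mathbf c^j$ with $\mathbf a^j\cdot\mathbf c^j=0$ and $\mathbf a^r\cdot\mathbf c^j=1$. Put $Q=\prod_{j\ne r}D_{\mathbf c^j}$ and $\mathbf e=\mathbf a^r/|\mathbf a^r|^2$. By (2.1), $Q$ annihilates every term of (2.2) except the $r$th, and

$$(Qf^\phi)(t\mathbf e)=(g_r^\phi)^{(m-1)}(t).\tag{2.3}$$

Let $I_\varepsilon$ be any $(m-1)$-fold antiderivative of $t\mapsto(Qf^{\phi_\varepsilon})(t\mathbf e)$. It differs from $g_r^{\phi_\varepsilon}$ by an element of $\Pi_{m-2}$. Hence $I_\varepsilon-LI_\varepsilon=g_r^{\phi_\varepsilon}-Lg_r^{\phi_\varepsilon}$, and so

$$h_r=\lim_{\varepsilon\to0}\,(I_\varepsilon-LI_\varepsilon)\quad\text{in }L^1_{\rm loc}.\tag{2.4}$$

∎

*Remark.* Although we shall not need them, Propositions 1 and 2 of [2] follow from (2.4). If $f=0$, then $g_r\in\Pi_{m-2}$. If $f\in C^k$ with $k\ge m-1$, then $Qf^{\phi_\varepsilon}\to Qf$ locally uniformly. In that case $g_r$ is an $(m-1)$-fold antiderivative of $(Qf)(t\mathbf e)$, and hence is $C^k$.

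When (1.1) holds at every point, neither conclusion has an exceptional set. Indeed, let $\delta_i$ be the difference between $g_i$ and its continuous representative. The sum $\sum_i\delta_i(\mathbf a^i\cdot\mathbf x)$ is continuous and vanishes almost everywhere, hence everywhere. On a hyperplane $\mathbf a^r\cdot\mathbf x=t$, the terms with $i\ne r$ vanish at almost every point, because $\mathbf a^i\cdot\mathbf x$ is nonconstant there. Thus $\delta_r(t)=0$.

## 3. $\mathcal R(\mathbf a^1,\dots,\mathbf a^m)$

When the directions are known, it only remains to distribute a polynomial among the $m$ terms.

**PROPOSITION 2.** *From $f$ and the directions one can construct profiles $\tilde g_i$ such that*

$$f(\mathbf x)=\sum_{i=1}^m\tilde g_i(\mathbf a^i\cdot\mathbf x).$$

*Any locally integrable profiles with this property satisfy $\tilde g_i-g_i\in\Pi_{m-2}$.*

*Proof.* Compute the $h_i$ by Proposition 1, and consider the equation

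$$f(\mathbf x)-\sum_{i=1}^m h_i(\mathbf a^i\cdot\mathbf x)=\sum_{i=1}^m p_i(\mathbf a^i\cdot\mathbf x),\qquad p_i\in\Pi_{m-2}.$$

It has the solution $p_i=Lg_i$. Its left side is therefore a known polynomial, and comparing coefficients gives a consistent finite linear system for the $p_i$. Take any solution and set $\tilde g_i=h_i+p_i$.

For the last assertion, apply Proposition 1 to both representations. This gives $\tilde g_i-L\tilde g_i=h_i=g_i-Lg_i$. ∎

## 4. $\mathcal R_m$

Now let the directions be unknown. If $m=1$, then

$$(D_{\mathbf v}f)(\mathbf 0)=g_1'(0)\,(\mathbf a^1\cdot\mathbf v),$$

and the direction is the gradient of this linear form in $\mathbf v$, provided $g_1'(0)\ne0$. For general $m$ we use a determinant of such linear forms. Given $\mathbf u,\mathbf w\in\mathbb R^n$ and $k\ge1$, define

$$P_k(\mathbf v)=\det\Big(\big(D_{\mathbf v}\,D_{\mathbf u}^{\,2k-2-r-s}\,D_{\mathbf w}^{\,r+s}f\big)(\mathbf 0)\Big)_{r,s=0}^{k-1}.\tag{4.1}$$

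This polynomial in $\mathbf v$ is computed from the derivatives of $f$ of order $2k-1$ at the origin. We write $P_k^\phi$ for the same polynomial formed from $f^\phi$.

**PROPOSITION 3.** *Let $k\ge m$, and let the $g_i$ be $C^{2k-1}$ near $0$. Put $\alpha_i=\mathbf a^i\cdot\mathbf u$ and $\beta_i=\mathbf a^i\cdot\mathbf w$. If $k>m$, then $P_k=0$. If $k=m$, then*

$$P_m(\mathbf v)=\prod_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)^2\ \prod_{i=1}^m g_i^{(2m-1)}(0)\ \prod_{i=1}^m(\mathbf a^i\cdot\mathbf v).\tag{4.2}$$

*Proof.* By (2.1), the $(r,s)$ entry in (4.1) is

$$\sum_{i=1}^m\big(\alpha_i^{k-1-r}\beta_i^{\,r}\big)\;g_i^{(2k-1)}(0)\,(\mathbf a^i\cdot\mathbf v)\;\big(\alpha_i^{k-1-s}\beta_i^{\,s}\big).$$

The matrix is therefore $V\Lambda V^T$, where $V=(\alpha_i^{k-1-r}\beta_i^{\,r})_{r,i}$ is $k\times m$ and $\Lambda$ is diagonal with entries $g_i^{(2k-1)}(0)(\mathbf a^i\cdot\mathbf v)$. For $k>m$ this product is singular. For $k=m$, Vandermonde's formula gives $\det V=\prod_{i<j}(\alpha_i\beta_j-\alpha_j\beta_i)$, and (4.2) follows. ∎

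We can now prove the identification theorem.

**THEOREM 4.** *Let $f$ have the form (1.1).*

(a) *Suppose that every $g_i$ is $C^{2m-1}$ near $0$ and $g_i^{(2m-1)}(0)\ne0$. Then $P_m(\mathbf u)\ne0$ for almost all pairs $(\mathbf u,\mathbf w)$. Whenever $P_m(\mathbf u)\neq0$, the polynomial $t\mapsto P_m(\mathbf w-t\mathbf u)$ has $m$ distinct real zeros $t_1,\dots,t_m$, and the vectors*

$$\nabla P_m(\mathbf w-t_i\mathbf u),\qquad i=1,\dots,m,\tag{4.3}$$

*are the directions, up to order and nonzero factors.*

(b) *Suppose only that no $g_i$ belongs to $\Pi_{2m-2}$. Then the hypothesis of* (a) *holds for $f^\phi$ whenever $\phi$ lies outside a certain union of $m$ hyperplanes of $\mathcal D$. Moreover, $m$ is the largest $k$ such that $P_k^\phi(\mathbf u)\ne0$ for some $\phi,\mathbf u,\mathbf w$.*

(c) *In either case one can construct from $f$ a representation of the form (1.1). Once the order and scale of its directions are matched with those of the $\mathbf a^i$, its profiles differ from the $g_i$ by elements of $\Pi_{m-2}$.*

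*Proof.* (a) Put $\mathbf v=\mathbf u$ in (4.2). Since the directions are nonzero and pairwise independent, each factor is a nonzero polynomial in $(\mathbf u,\mathbf w)$. Hence $P_m(\mathbf u)\neq0$ for almost all pairs.

For such a pair, (4.2) shows that the $\alpha_i$ are nonzero, that the ratios $t_i=\beta_i/\alpha_i$ are distinct, and that $P_m(\mathbf v)=C\prod_j(\mathbf a^j\cdot\mathbf v)$ with $C\ne0$. Since

$$\mathbf a^j\cdot(\mathbf w-t\mathbf u)=\alpha_j(t_j-t),$$

the zeros of $P_m(\mathbf w-t\mathbf u)$ are the $t_i$. At $t=t_i$ only the $i$th factor vanishes, so

$$\nabla P_m(\mathbf w-t_i\mathbf u)=\Big(C\prod_{j\ne i}\alpha_j(t_j-t_i)\Big)\,\mathbf a^i,$$

which is a nonzero multiple of $\mathbf a^i$.

(b) Consider the linear functional $\ell_i(\phi)=(g_i^\phi)^{(2m-1)}(0)$. Replacing $\phi$ by $\phi(\cdot+\mathbf z)$ replaces $g_i^\phi(t)$ by $g_i^\phi(t+\mathbf a^i\cdot\mathbf z)$. If $\ell_i$ were zero, every $g_i^\phi$ would therefore lie in $\Pi_{2m-2}$, and so would $g_i=\lim g_i^{\phi_\varepsilon}$.

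Thus the kernels of the $\ell_i$ are hyperplanes. Finitely many hyperplanes cannot cover a real vector space, and for $\phi$ outside them (a) applies to (2.2). In particular, $P_m^\phi(\mathbf u)\ne0$ for some $\phi,\mathbf u,\mathbf w$. For $k>m$, Proposition 3 gives $P_k^\phi=0$.

(c) Rescaling a direction only rescales the argument of its profile. We may therefore apply Proposition 2 with the directions (4.3). ∎

*Remark.* Theorem 4 covers every variant in [2]. If a translate of $g_i$, or its convolution with a test function, has a nonzero derivative of order $2m-1$ at $0$, then $g_i\notin\Pi_{2m-2}$. All the choices are checked by the one inequality $P_m^\phi(\mathbf u)\neq0$, which by (4.2) also forces every $\ell_i(\phi)$ to be nonzero.

If only a bound $m\le M$ is known, part (b) determines $m$ from the determinants with $k\le M$. If the profiles in (a) are $C^{2M-1}$ near $0$, no smoothing is needed. By Proposition 3, $m$ is then the largest $k\le M$ for which $P_k(\mathbf u)$ is a nonzero polynomial in $(\mathbf u,\mathbf w)$.

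*Remark.* For $n\ge2$, profiles of degree $2m-2$ cannot be admitted in general. Take $2m$ pairwise independent vectors $\mathbf a^i$ in a plane. The powers $(\mathbf a^i\cdot\mathbf x)^{2m-2}$ lie in a space of dimension $2m-1$, and any $2m-1$ of them are independent by Vandermonde's formula. They therefore satisfy a linear relation with no zero coefficient. Moving $m$ terms to the other side gives two $m$-term representations of one function with no direction in common.

*Example.* Let $f=e^{x_1+x_3}+e^{x_1+x_2-x_3}$, $\mathbf u=(1,0,0)$ and $\mathbf w=(0,1,0)$. Then

$$P_2(\mathbf v)=\det\begin{pmatrix}2v_1+v_2&v_1+v_2-v_3\\ v_1+v_2-v_3&v_1+v_2-v_3\end{pmatrix},\qquad P_2(\mathbf w-t\mathbf u)=t(t-1).$$

The gradients (4.3) at $t=0$ and $t=1$ are $(1,0,1)$ and $-(1,1,-1)$.

We end by comparing this proof with the other routes to the directions. The Taylor term of $f$ of degree $2m-1$ is a linear combination of the powers $(\mathbf a^i\cdot\mathbf x)^{2m-1}$, so methods for moment problems and tensor decomposition also apply.

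- **Repeated Prony problems [2].** This route needs Prony's theorem, the roots of $n$ polynomials, distinct weights to label those roots, and a final linear system. It reads $n(2m-1)+1$ derivatives. Ours reads at most $n(2m-1)$ and solves one polynomial, which is, up to sign, one of those $n$.
- **One Prony problem [3, 10].** This avoids the labeling. It still needs Prony's theorem, followed by Vandermonde systems for the weights and the remaining coordinates.
- **The catalecticant method [12, Algorithm 2].** One identifies the kernel of a moment matrix with the forms vanishing at the directions and proves that these forms have no other common zeros. One must then solve a multivariate polynomial system.
- **Jennrich's simultaneous diagonalization; see [9].** One regroups the derivatives as a three-way array and proves that the tensor powers of the directions are independent. One then diagonalizes a pencil on their span and extracts the directions from the eigenvectors.
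- **Hessian factorization [7, 8].** This is closest in spirit. It restricts $m$ in terms of $n$, so it does not give the full theorem.

Each of these rests, explicitly or implicitly, on a factorization like $V\Lambda V^T$. The first four need a further argument about kernels or eigenvectors to exploit it. In (4.1) with $k=m$ all three factors are square, so it is enough to take their determinants, and (4.3) gives each direction in full.
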